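# On Least Trimmed Squares with One More Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract** The least trimmed squares (LTS) estimator of $n$ points in $\mathbb R^d$ is the hyperplane, with a free intercept, whose $h$ smallest squared residuals have the least mean. Mount et al. compute it in $O(n^2)$ time in the plane and in $O(n^{d+1})$ time for $d\ge3$. We show that giving up a single inlier allows a much faster algorithm. For fixed $d$ and $h=\Omega(n)$, a randomized algorithm finds, in $n^{d-1}\log^{O(1)}n$ time, a hyperplane whose $h-1$ smallest squared residuals have a mean no larger than the exact optimum for $h$. In the plane this is near-linear time on every input.

If $\lfloor\varepsilon n\rfloor\ge1$ inliers may be given up, then $n$ can be replaced by $N=\min(n,\varepsilon^{-3})$ in the running time. For $h=n/2$ and $\varepsilon\le1/60$, every algorithm must read $\Omega(N)$ points. In this range the planar complexity of quantile approximation is therefore determined up to logarithmic factors. It also follows that the $\Omega(n^{d-1})$ bound stated by Mount et al. for constant $\varepsilon$ does not hold. We repair their reduction and recover it for $\varepsilon=O(n^{-1/2})$.

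**Keywords** Robust estimation · Least trimmed squares estimator · Quantile approximation · Randomized algorithms · Lower bounds

## 1 Introduction

Let $P$ be a multiset of $n$ points $(x_j,y_j)\in\mathbb R^{d-1}\times\mathbb R$. A nonvertical hyperplane $\beta=(a,b)$ has a *slope* $a\in\mathbb R^{d-1}$ and an *intercept* $b$, and its $j$th residual is $y_j-a\cdot x_j-b$. Let $\Delta_\beta(P,h)$ be the sum of the $h$ smallest squared residuals, and let $\overline\Delta_\beta(P,h)=\Delta_\beta(P,h)/h$. We omit the subscript to denote the minimum over $\beta$. A minimizer is Rousseeuw's *least trimmed squares* (LTS) estimator [15], and its $h$ closest points are the *inliers*. Using absolute values in place of squares gives the LTA estimator. Minimizing only the $h$th smallest squared residual gives the LMS estimator.

LTS is usually computed with the Fast-LTS heuristic [16], which has no worst-case guarantee. Hössjer [10] solved the planar problem exactly in $O(n^2\log n)$ time. Mount, Netanyahu, Piatko, Silverman and Wu [14] obtained $O(n^2)$ in the plane and $O(n^{d+1})$ in higher dimensions. Klouda [11] gave another exact algorithm, and Meng, Gómez and Mazumder [12] recently developed a branch-and-bound method for the penalized problem.

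Mount et al. also introduced three relaxations. A *residual approximation* may exceed the optimal cost by a factor $1+\varepsilon_r$. A *quantile approximation* may give up $s=\lfloor\varepsilon_qn\rfloor$ inliers, but may not lose anything in the mean cost:

$$\overline\Delta_\beta(P,h-s)\le\overline\Delta(P,h).\tag{1}$$

We call $s$ the *slack*. (See [13] for the analogous notion for LMS.) A *hybrid approximation* allows both errors. For $h=\Omega(n)$, they compute a residual approximation in $\widetilde O(n^{d-1}/\varepsilon_r^d)$ time, and a hybrid approximation with fixed errors in linear time. For quantile approximation they give no algorithm. They state an $\Omega((n-h)^{d-1})$ lower bound for it, conditional on the hardness of affine degeneracy, even for constant $\varepsilon_q$.

Our main result, proved in Sect. 2, is that (1) can be achieved with $s=1$ in $\widetilde O(n^{d-1})$ time. Since $\overline\Delta_\beta(P,h)$ is nondecreasing in $h$, the same hyperplane works for every larger slack. We know of no earlier method for $s=1$ that is faster than solving the exact problem.

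The algorithm can instead keep all $h$ inliers. It then comes within $\delta t^2$ of the optimal sum, for any fixed $\delta>0$, where $t$ is the largest absolute residual of an optimal inlier. When $t^2$ is comparable to the mean squared residual of the inliers, this is a relative error of $O(1/n)$.

**Table 1** Results for fixed $d$, $h=\Omega(n)$ and $\varepsilon_q\ge1/n$, with $N=\min(n,\varepsilon_q^{-3})$. The upper bounds are randomized. The lower bounds take $h=n/2$ and $\varepsilon_q$ below a small constant

| Problem | Upper bound | Lower bound | Theorems |
|---|---|---|---|
| LTS, slack 1 | $\widetilde O(n^{d-1})$ | Degeneracy of $\Omega(n)$ points in $\mathbb R^{d-1}$ | 1, 2 |
| LTS, $\varepsilon_q$-quantile, $d=2$ | $\widetilde O(N)$ | $\Omega(N)$, unconditional | 3, 4 |
| LTS, $\varepsilon_q$-quantile, $d\ge3$ | $\widetilde O(N^{d-1})$ | Degeneracy of $\Omega(\min(n,\varepsilon_q^{-2}))$ points in $\mathbb R^{d-1}$ | 2, 4 |
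| LTA, $\varepsilon_q$-quantile | $\widetilde O(N^{d+1})$ | – | 4 |

For LMS, a slack of one is of no help. If every point and the value of $h$ are doubled, a solution with slack one is an exact solution. Exact LMS is at least as hard as affine degeneracy in $\mathbb R^d$ [7].

Section 3 contains the lower bounds and identifies the error in the reduction of [14]. Section 4 shows that, for constant $\varepsilon_q$, quantile approximations of both LTS and LTA take constant randomized time and linear deterministic time.

Several ingredients come from earlier work. Anchoring the search at a random inlier is used in [7, 14], and Sect. 4 sharpens the sampling argument of [14]. The data structure of Sect. 2.3 merges tables as in the fast discrete Radon transform [4, 8], with adaptive subdivisions similar to those of [2]. The search in Sect. 2.4 shrinks its input while recursing on a sequence of queries, as Eppstein's offline algorithms do [6]. The main new ingredient is Lemma 3, which bounds the interaction between the slope and the choice of inliers.

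Throughout, $d\ge2$ is fixed and $h\ge\gamma n$ for a fixed $\gamma>0$. Constants may depend on $d$ and $\gamma$, and $\widetilde O$ hides polylogarithmic factors. We use a real RAM that can draw uniform random numbers. Randomized time bounds are expected bounds, and "with high probability" means with probability $1-n^{-c}$ for any desired constant $c$. We do not assume general position.

## 2 Trimming One More Point

This section proves the following theorem.

**Theorem 1** *Let $P$ consist of $n$ points in $\mathbb R^d$, and let $\max(2,\gamma n)\le h\le n$. Each of the following can be computed with high probability.*

(i) *In $\widetilde O(n^{d-1})$ time, a hyperplane $\beta$ with $\overline\Delta_\beta(P,h-1)\le\overline\Delta(P,h)$.*

(ii) *Given $n^{-O(1)}\le\delta\le1$, in $\widetilde O((n/\delta)^{d-1})$ time, a hyperplane $\beta$ with $\Delta_\beta(P,h)\le\Delta(P,h)+\delta t^2$. Here $t$ is the $h$th smallest absolute residual of an optimal hyperplane.*

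For a fixed slope, the best inliers are consecutive in the sorted order of the residuals. The problem is thus a search in a matrix whose rows are slopes and whose columns are starting ranks. We show that $\widetilde O(n^{d-1})$ rows suffice, and we find an approximate minimum of each row in polylogarithmic amortized time.

### 2.1 Frames

Fix an optimal hyperplane $(a^*,b^*)$, with residuals $e_j$, inlier set $S^*$, mean cost $\mu=\overline\Delta(P,h)$, and $t=\max_{j\in S^*}|e_j|$. Since the intercept is optimal, $\sum_{j\in S^*}e_j=0$. Define

$$w=\frac th+\frac1h\sum_{j\in S^*}(t-|e_j|),\qquad\text{so that}\quad \frac th\le w\le t .$$

For part (ii), let $g=h$ and $S=S^*$. For part (i), let $g=h-1$ and $\delta=1$, and obtain $S$ from $S^*$ by removing a point with $|e_j|=t$. In both cases put $C^*=\min_b\sum_{j\in S}(e_j-b)^2$. It suffices to find $\beta$ with

$$\Delta_\beta(P,g)\le C^*+\delta tw.\tag{2}$$

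For (ii) this follows from $w\le t$. For (i) we have $C^*=h\mu-t^2-t^2/(h-1)$. The inequality $t(t-|e_j|)\le t^2-e_j^2$ gives $tw\le t^2/h+t^2-\mu$, so $C^*+tw\le(h-1)\mu$.

The allowed error can be as small as $t^2/h$. However, $w$ is small only when most inliers lie near the boundary of the optimal slab, and then random inliers locate that boundary accurately.

A *frame* consists of two points $p_+,p_-\in\mathbb R^d$ and two scales $T,W$ with $0<W\le T/8$. Let $e_\pm$ be the residuals of $p_\pm$ with respect to $(a^*,b^*)$. The frame is *correct* if

$$t/2\le T\le t,\qquad w/32\le W\le w/16,\qquad |e_+-t|\le W/4,\qquad|e_-+t|\le W/4 .$$

From now on we write $r_j(a)=y_j-a\cdot x_j$.

**Lemma 1** *In $\widetilde O(n^{d-1})$ time we can find, with high probability, either a hyperplane containing $h$ points of $P$ or a list of $\widetilde O(1)$ frames that includes a correct one.*

*Proof* We first estimate $t$. For a point $o$ of $P$, consider the arrangement in slope space formed by the hyperplanes $r_j(a)=r_o(a)$ and the coordinate hyperplanes. Let $\rho$ be the minimum, over its vertices, of the $h$th smallest value of $|r_j-r_o|$. Then $t^2\le\Delta(P,h)\le h\rho^2$.

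Suppose that $o\in S^*$. Among the vectors $x_j-x_o$, $j\in S^*$, choose a basis of their span with maximum volume. By Cramer's rule, each of these vectors has coefficients of absolute value at most 1 in this basis. Some vertex satisfies $r_j=r_o$ for all basis indices $j$. At that vertex $|r_k-r_o|\le2t+(d-1)2t$ for all $k\in S^*$. Hence $\rho\le2dt$.

To compute $\rho$, treat each of the $O(n^{d-2})$ lines of the arrangement separately. (For $d=2$, slope space is itself the only line.) Evaluate a random remaining vertex, and discard all vertices whose value is not smaller. This takes $O(n\log n)$ time, because each inequality $|r_j-r_o|<\rho'$ defines an interval of the line. The expected number of rounds is $O(\log n)$.

Take the least $\rho$ over $O(\log n)$ random choices of $o$. If $\rho=0$, we have an exact fit. Otherwise $\rho/(2d)\le t\le\sqrt h\rho$ with high probability. We then try $O(\log^2n)$ pairs $(T,W)$, each entry being $\rho$ times a power of two.

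At least $h/4$ inliers satisfy $e_j\ge t-8w$. This is trivial if $w\ge t/4$. Otherwise the positive inlier residuals sum to at least $h(t-w)/2\ge3ht/8$, so there are at least $3h/8$ of them. By Markov's inequality, at most $h/8$ inliers have $t-|e_j|>8w$, and the claim follows.

A sample of $O(\log n)$ points therefore contains such an inlier with high probability. For correct scales $8w\le256W$, so shifting this point upwards by one of $O(1)$ multiples of $W/2$ gives a suitable $p_+$. The point $p_-$ is found symmetrically. We list all combinations. □

An exact fit satisfies (2), so we may assume that $t>0$. The rest of the algorithm is run once for each frame.

### 2.2 Windows and Ramps

At a slope $a$, sort the values $r_j(a)$ as $r_{(1)}\le\dots\le r_{(n)}$. For $0\le i\le n-g$, *window $i$* consists of the points of ranks $i+1,\dots,i+g$. Its cost is

$$C_i(a)=\min_b\sum_{k=i+1}^{i+g}(r_{(k)}(a)-b)^2 .$$

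Let $i^*$ be the number of points outside $S$ with $e_j\le-t$. With a suitable order of ties, $S$ is window $i^*$ at $a^*$, so $C_{i^*}(a^*)=C^*$.

Write $\langle v\rangle=\max(-1,\min(1,v))$. A *ramp* is a function $\langle f\rangle$ with $f$ affine. Define $r_\pm(a)$ for $p_\pm$ as for the data points, and let $r_0=(r_++r_-)/2$. We use the ramps

$$u_j=\Big\langle\frac{r_j-r_+}W\Big\rangle,\qquad l_j=\Big\langle\frac{r_j-r_-}W\Big\rangle,\qquad z_j=\Big\langle\frac{r_j-r_0}{4T}\Big\rangle,\qquad z_+=\Big\langle\frac{r_+-r_0}{4T}\Big\rangle .$$

Sorting the points by $r_j$ also sorts each of the vectors $u$, $l$ and $z$. We measure the distance between slopes by

$$D(a,a')=\|u(a)-u(a')\|_1+\|l(a)-l(a')\|_1+\|z(a)-z(a')\|_1+n|z_+(a)-z_+(a')| .$$

This is a sum over $4n$ ramps, counting $z_+$ with multiplicity $n$. Ramps are monotone along lines, so $D$ is additive along any line, and every line has total length at most $8n$.

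A slope is *regular* if $T\le r_+-r_-\le6T$, or equivalently $1/8\le z_+\le3/4$. For $v\in[-1,1]^n$, an integer $k$ is

- *central* for $v$ if $\#\{j:v_j<-\frac12\}\le k\le\#\{j:v_j\le\frac12\}$;
- *inner* for $v$ if $\#\{j:v_j=-1\}\le k\le\#\{j:v_j<1\}$.

Put

$$c(a)=\frac12\Big(n-g-\sum_j\langle16z_j(a)\rangle\Big),\qquad\Lambda=\frac{48nW}T,$$

and note that $|c(a)-c(a')|\le8D(a,a')$.

At a regular slope $a$, window $i$ is *tame* if $i$ is inner for $l(a)$ and $i+g$ is inner for $u(a)$. It is *admissible* if both integers are central and $|i-c(a)|\le\Lambda$. The tame windows form an interval. So do the admissible ones, and we denote their interval by $J(a)$. We set $J(a)=\emptyset$ if $a$ is not regular. A window admissible at $a$ is tame at every regular slope within distance $1/10$ of $a$.

**Lemma 2** *If the frame is correct and $D(a,a^*)\le1/10$, then $a$ is regular and $i^*\in J(a)$.*

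*Proof* At $a^*$, the difference $r_+-r_-$ is within $W/2\le T/16$ of $2t$. Hence $31/128\le z_+(a^*)\le65/128$, and $a$ is regular.

If $l_j(a)<-1/2$, then $l_j(a^*)<-1/4$, so $e_j<-t$. Conversely, if $e_j\le-t$, then $l_j(a^*)\le1/4$, so $l_j(a)\le1/2$. Thus $i^*$ is central for $l(a)$. In the same way, $i^*+g$ is central for $u(a)$.

Let $\zeta_j=\langle16z_j(a^*)\rangle$. Since $|r_0(a^*)-b^*|\le T/32$, we have $\zeta_j=\operatorname{sign}e_j$ whenever $|e_j|\ge t/2$. The points outside $S$ therefore contribute $n-g-2i^*$ to $\sum_j\zeta_j$, and

$$c(a^*)=i^*-\tfrac12\sum_{j\in S}\zeta_j .$$

For $j\in S^*$ we have $|\zeta_j-e_j/t|\le3(1-|e_j|/t)$. As these $e_j$ sum to zero, $|\sum_{j\in S^*}\zeta_j|\le3hw/t-3$. Passing to $S$ changes the sum by at most 1. Hence $|c(a^*)-i^*|\le3hw/(2t)-1\le\Lambda-1$. Finally, $|c(a)-c(a^*)|<1$. □

The cost of a window can change rapidly with the slope. The next lemma shows that the *difference* between the costs of two nearby windows changes slowly.

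**Lemma 3** *Let windows $i<i'$ be tame at both $a$ and $a'$, and put*

$$E=\sum_{k=i+1}^{i'}\Big(|l_{(k)}(a)-l_{(k)}(a')|+|u_{(k+g)}(a)-u_{(k+g)}(a')|\Big).$$

*Then*

$$\big|(C_{i'}(a)-C_i(a))-(C_{i'}(a')-C_i(a'))\big|=O(TW)\cdot\Big(E+\frac{i'-i}\Lambda D(a,a')\Big).$$

*Proof* Fix $i<k\le i'$ and either slope. Passing from window $k-1$ to window $k$ replaces $Y=r_{(k)}$ by $X=r_{(k+g)}$. Let $b_k$ be the mean of window $k$. Since $g(b_k-b_{k-1})=X-Y$,

$$C_k-C_{k-1}=(X-Y)(X+Y-b_{k-1}-b_k).$$

Both windows are tame, so $l_{(k)}$ and $u_{(k+g)}$ are not clipped. All points of the two windows have $r_--W<r_j<r_++W$, so their values $z_j$ are not clipped either. Writing $\bar z_k$ for the mean of $z$ over window $k$, we obtain

$$X-Y=8Tz_++W(u_{(k+g)}-l_{(k)}),$$

$$X+Y-b_{k-1}-b_k=W(u_{(k+g)}+l_{(k)})-4T(\bar z_{k-1}+\bar z_k).$$

Both factors are $O(T)$. Sorting two vectors does not increase their $\ell_1$ distance, so $\bar z_{k-1}$ and $\bar z_k$ change by at most $D(a,a')/g$ between the two slopes. Also $z_+$ changes by at most $D(a,a')/n$.

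Each factor therefore changes by at most $W$ times the $k$th term of $E$, plus $O(TD(a,a')/n)$. Summing over $k$ and using $T^2/n=48TW/\Lambda$ gives the result. □

### 2.3 Approximate Prefix Sums

We need to evaluate window costs without sorting the points. Fix a precision $\xi$ with $n^{-O(1)}\le\xi\le1/10$. Given values $v_j$ and a threshold $\tau$, define the *error* of an index set $A$ to be

$$\sum_{j\in A}(v_j-\tau)_++\sum_{j\notin A}(\tau-v_j)_+ .$$

This is the total distance to the threshold of the misclassified values. A *label* is a vector of constant dimension.

**Lemma 4** *Let $f_1,\dots,f_m:[0,1]\to[-1,1]$ be labelled affine functions, with $m\le n$. In $\widetilde O(m/\xi)$ time we can build a structure that, with high probability, answers every query $(\theta,\tau)\in[0,1]\times\mathbb R$ as follows. In $\widetilde O(1)$ time it returns the sum of the labels of a set whose error, for the values $f_j(\theta)$ and the threshold $\tau$, is at most $\xi$.*

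*Proof* The derivatives of the functions lie in $[-2,2]$. Halve this interval repeatedly to obtain a binary tree of depth $L=\Theta(\log n)$, where $L\ge3$ and $4n2^{-L}\le\xi/2$. Keep only the nodes whose intervals contain a derivative.

Round each derivative down to the left end of its leaf interval, keeping $f_j(0)$ fixed. This changes any error by at most $\xi/2$. The functions at a leaf are now parallel, so a sorted list with prefix sums answers queries there without error.

We treat the other nodes from the bottom up. Consider a node with interval $[\alpha,\alpha+\lambda]$ and $m'$ functions. Use the coordinates $\theta$ and $\tau'=\tau-\alpha\theta$. Since $f_j(\theta)-\alpha\theta\in[-1,5]$, any query outside $[0,1]\times[-2,6]$ is answered exactly by the empty set or the full set.

For a power of two $\sigma\le8$, divide this rectangle into *boxes of size $\sigma$*, with $\theta$-side $\min(1,\sigma/\lambda)$ and $\tau'$-side $\sigma$. Over such a box, $f_j(\theta)-\tau$ varies by at most $2\sigma$. Call $f_j$ *near* the box if $|f_j(\theta)-\tau|\le L\sigma$ at its center. Each function is near $O(L\max(1,\lambda/\sigma))$ boxes of size $\sigma$.

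Let $\eta=\xi/(120L)$, and let $K$ be a sufficiently large multiple of $\log n$. For each size $\sigma$, sample the functions independently with probability $\min(1,K\sigma/(\eta\lambda))$. Starting from the whole rectangle, split a box into boxes of half its size if $\sigma>\eta\lambda/n$ and a function sampled for that size is near it. At the center of each unsplit box, query the children of the node and store the sum of their answers. A query returns the value stored in the box that contains it.

There are $O(\log n)$ sizes. For each, the expected number of pairs consisting of a sampled function and a box near it is $O(m'LK/\eta)$, and these pairs can be listed directly. The node is therefore built in $\widetilde O(m'/\xi)$ time. Summing over the tree gives the stated bound.

There are only polynomially many possible boxes. Hence, with high probability, every unsplit box of size $\sigma$ has at most $\eta\lambda/\sigma$ near functions. Moving from its center to a query point adds at most $2\sigma$ to the error term of each near function. For every other function, the sign of $f_j(\theta)-\tau$ is unchanged, and its error term grows by a factor of at most $1+2/L$.

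The worst-case error of a node is thus at most $2\eta\lambda$ plus $1+2/L$ times the sum of the worst-case errors of its children. The lengths $\lambda$ on each level sum to at most 4. The error at the root is therefore at most $(1+2/L)^L\cdot8\eta L\le\xi/2$. □

Let $\Sigma_k(v)$ denote the sum of the $k$ smallest entries of $v$. Consider $n$ labelled ramps of one real variable and a list of $Q\le n^{O(1)}$ values of that variable. A *snapshot* is a vector obtained by evaluating the nondecreasing ramps at one listed value and the remaining ramps at another, possibly the same.

**Lemma 5** *After $\widetilde O(Q+n/\xi)$ preprocessing time, the following holds with high probability. Given the two values defining a snapshot $v$, and an integer $0\le k\le n$, we can compute in $\widetilde O(1)$ time both $\omega\cdot v$ and the $\omega$-weighted sum of the labels, for some weights $\omega\in[0,1]^n$ satisfying*

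$$\textstyle\sum_j\omega_j=k,\qquad\Sigma_k(v)\le\omega\cdot v\le\Sigma_k(v)+2\xi .$$

*If $k$ is central for $v$, then also $\omega_j=1$ whenever $v_j\le-3/4$, and $\omega_j=0$ whenever $v_j\ge3/4$.*

*Proof* A ramp has at most three affine pieces. Store the pieces in a segment tree over the list, using one tree for each of the two classes of ramps. Extend each label by the number 1 and the coefficients of the piece. At each node, rescale the variable to $[0,1]$ and apply Lemma 4 with precision $\xi/O(\log n)$. By summing along two paths we obtain, for any $\tau$, the size, the sum of values, and the sum of labels of a set $A(\tau)$ of error at most $\xi$.

If $|A(-5/8)|\le k\le|A(5/8)|$, which holds when $k$ is central, start from these two thresholds. Otherwise start from $\pm2$, where the sets are empty and full. Bisection finds $\tau<\tau'$ with $\tau'-\tau\le\xi/n$ and $|A(\tau)|\le k\le|A(\tau')|$.

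Let $\omega$ be a convex combination of the two indicator vectors with total weight $k$. Both sets have error at most $2\xi$ at $\tau$, so

$$\omega\cdot v-k\tau+\sum_j(\tau-v_j)_+\le2\xi .$$

The left side is nonnegative when $\omega$ is replaced by the indicator of the $k$ smallest entries. This proves the upper bound on $\omega\cdot v$, and the lower bound is immediate. In the central case both thresholds lie in $[-5/8,5/8]$, and the last assertion follows from $\xi<1/8$. □

We apply this lemma to the ramps $u_j$, and separately to the ramps $l_j$, along a line in slope space. The label of point $j$ consists of all pairwise products of the entries of $(1,x_j,y_j)$.

For $i\in J(a)$, query $u(a)$ with $k=i+g$ and $l(a)$ with $k=i$. Call the resulting weights $\omega^u$ and $\omega^l$, and let $\omega=\omega^u-\omega^l$. We refer to $\omega$ as the *weights of window $i$ at $a$*. The summed labels determine the weighted least squares fit. They also determine the function

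$$V_\omega(a')=\min_b\sum_j\omega_j(r_j(a')-b)^2 .$$

**Lemma 6** *The weights $\omega$ lie in $[0,1]^n$ and sum to $g$. For every regular slope $a'$ with $D(a,a')\le\xi$, whether or not it lies on the line, $|V_\omega(a')-C_i(a')|=O(\xi TW)$.*

*Proof* If $\omega^l_j>0$, then $r_j<r_-+W<r_+-W$ at $a$, so $\omega^u_j=1$. This proves the first assertion.

Evaluate all remaining quantities at $a'$, where window $i$ is tame. Let $\pi$ be the indicator of the $i+g$ lowest points. Lemma 5 and $\|u(a)-u(a')\|_1\le\xi$ give $(\omega^u-\pi)\cdot u\le3\xi$. The two weight vectors have equal totals, so with $\tau=u_{(i+g)}$,

$$\sum_j|\omega^u_j-\pi_j|\,|u_j-\tau|=(\omega^u-\pi)\cdot u\le3\xi .$$

Hence $|\sum_j(\omega^u_j-\pi_j)\phi(u_j)|\le3\xi M$ for every $M$-Lipschitz function $\phi$ on $[-1,1]$.

The two vectors agree wherever $|u_j|=1$, and elsewhere $r_j-r_0=4Tz_++Wu_j$. Replacing $\pi$ by $\omega^u$ thus changes the weighted sum of $r_j-r_0$ by $O(\xi W)$, and that of $(r_j-r_0)^2$ by $O(\xi TW)$. The same argument applies to $\omega^l$ and the $i$ lowest points, the case $i=0$ being trivial. Finally,

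$$V_\omega=\sum_j\omega_j(r_j-r_0)^2-\frac1g\Big(\sum_j\omega_j(r_j-r_0)\Big)^2,$$

and the sum in parentheses is $O(gT)$. □

### 2.4 Searching Along a Line

We can now find a nearly best window for many collinear slopes at once.

**Lemma 7** *Given a list of $Q\le n^{O(1)}$ slopes on a line, in $\widetilde O(Q+n/\xi)$ time we can find, with high probability, for each listed $a$ with $J(a)\ne\emptyset$, a window $i\in J(a)$ such that*

$$C_i(a)\le\min_{k\in J(a)}C_k(a)+O(\xi TW\log n).$$

*Proof* The counts and the function $c$ that define $J(a)$ have $O(n)$ breakpoints along the line. We can therefore compute all the intervals $J(a)$ by sorting. Discard the slopes whose interval is empty.

We recursively halve the sorted list of slopes. A call receives a run $I$ of consecutive slopes and a set $R$ of candidate windows. Initially $R=\{0,\dots,n-g\}$. The call prunes $R$ as described below, and then passes it to both halves of $I$.

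Let $D_I$ be the distance between the ends of $I$. Let $u^+,u^-$ be the coordinatewise maximum and minimum of $u$ over $I$, and define $l^\pm$ likewise. These four vectors are snapshots. Put

$$\kappa(i)=\Sigma_i(l^+)-\Sigma_i(l^-)+\Sigma_{i+g}(u^+)-\Sigma_{i+g}(u^-).$$

For $a\in I$ we have $l^-_{(k)}\le l_{(k)}(a)\le l^+_{(k)}$, and similarly for $u$. Hence $\kappa$ is nondecreasing, with values in $[0,D_I]$. Moreover, for $a,a'\in I$ the quantity $E$ of Lemma 3 is at most $\kappa(i')-\kappa(i)$. Lemma 5 gives an estimate $\hat\kappa(i)$ within $4\xi$ of $\kappa(i)$.

Delete the candidates that lie in no interval $J(a)$, $a\in I$. Scan the rest in increasing order and divide them into groups. If the current group begins at $i$, a candidate $i'$ starts a new group when any of the following holds:

1. an interval $J(a)$, $a\in I$, begins or ends between $i$ and $i'$;
2. $\hat\kappa(i')-\hat\kappa(i)>9\xi$;
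3. $(i'-i)D_I>\xi\Lambda$.

In rule 1 we place the ends of each interval at the adjacent half-integers. This rule applies at most $2|I|$ times. Rule 2 applies at most $D_I/\xi$ times, since each application increases $\kappa$ by more than $\xi$. The candidates lie in an interval of length $2\Lambda+8D_I$, and each application of rule 3 advances by at least $\max(1,\xi\Lambda/D_I)$. That rule therefore applies at most $2D_I/\xi+8D_I$ times. In all, there are $O(|I|+D_I/\xi)$ groups.

By rule 1, each interval $J(a)$ contains either all of a group or none of it. For each group, choose a slope $a'\in I$ whose interval contains it. Estimate $C_i(a')$ for every member using Lemma 6, and keep only the member with the least estimate.

Suppose that the group lies in $J(a)$, where $a\in I$. The values of $\kappa$ within the group differ by at most $17\xi$. By Lemma 3 and rule 3, differences of costs within the group change by $O(\xi TW)$ between $a'$ and $a$. Pruning therefore increases $\min_{i\in R\cap J(a)}C_i(a)$ by $O(\xi TW)$.

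There are $O(\log n)$ levels, which gives the error bound. When $|I|=1$ there is a single group, and its survivor is the answer.

A call takes $\widetilde O(|I|+|R|)$ time, and below the root $|R|$ is the number of groups of the parent call. On each level the values $|I|$ sum to at most $Q$, and the values $D_I$ sum to at most $8n$. The time bound follows. □

### 2.5 The Approximation Algorithm

It remains to choose the slopes.

*Proof of Theorem 1* For each frame from Lemma 1, draw $M=O((n/\xi)\log n)$ independent pairs $(f,\tau)$. Here $\langle f\rangle$ is a uniformly random one of the $4n$ ramps defining $D$, and $\tau$ is uniform in $[-1,1]$.

The probability that $\tau$ lies strictly between $f(a)$ and $f(a')$ is $D(a,a')/(8n)$. As $a$ and $a'$ vary, these events form a range space of constant VC-dimension. By the $\varepsilon$-net theorem [9], with high probability every pair with $D(a,a')>\xi$ is strictly separated by a sampled hyperplane $f=\tau$.

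Form the arrangement of the sampled hyperplanes and the coordinate hyperplanes, ignoring constant functions $f$. On each of its $O(M^{d-2})$ lines, list the $O(M)$ vertices and apply Lemma 7. For every window returned, compute the weighted least squares hyperplane for its weights, optimizing over all $d$ coefficients. Output the hyperplane of least weighted cost over all vertices and all frames. The total time is $\widetilde O((n/\xi)^{d-1})$.

All these weight vectors lie in $[0,1]^n$ and sum to $g$. The weighted cost of a hyperplane $\beta$ is therefore at least $\Delta_\beta(P,g)$, whether or not the frame is correct. It suffices to exhibit one candidate with small weighted cost.

Take a correct frame. A closed cell containing $a^*$ has a vertex $a$, because the coordinate hyperplanes are present. No sampled hyperplane strictly separates $a$ from $a^*$, so $D(a,a^*)\le\xi$. By Lemma 2, $i^*\in J(a)$. The window $i$ returned for $a$ thus satisfies

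$$C_i(a)-C_{i^*}(a)\le O(\xi TW\log n).$$

Both windows are tame at $a$ and $a^*$, and $|i-i^*|\le2\Lambda$. Lemma 3 applies with $E\le\xi$, so the same bound holds at $a^*$. By Lemma 6, the weighted least squares cost of this candidate is at most

$$V_\omega(a^*)\le C_i(a^*)+O(\xi TW)\le C^*+O(\xi TW\log n).$$

Since $TW\le tw$, taking $\xi$ to be a small constant multiple of $\delta/\log n$ gives (2). □

## 3 Hardness Results

### 3.1 Reduction from Affine Degeneracy

The proof of [14, Theorem 7] places many points on the vertical axis, half above and half below the origin, at a common distance that we scale to 1. In the nondegenerate case it charges each retained axis point a cost of 1. This is valid only for hyperplanes through the origin. By discarding $s$ points from one side and moving the intercept, one saves $\Theta(s^2/n)$ in total. For $s\gg\sqrt n$, this exceeds the saving that a degeneracy provides.

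The reduction can be repaired by repeating each input point about $s^2/n$ times. Since the related 3SUM hypothesis has been refuted [1], we state the result as a reduction and allow any fixed number $f$ of points on a hyperplane. Affine degeneracy is the case $f=d$.

**Theorem 2** *Fix $f\ge d$. There is a constant $c>0$ such that the following holds for all large even $n$, all $1\le s\le cn$, and all $m\le c\min(n,(n/s)^2)$. Deciding whether $f$ of $m$ given points in $\mathbb Z^{d-1}$ lie on a hyperplane reduces, in $O(n)$ time, to $d-1$ quantile approximations of LTS in $\mathbb R^d$, each with $n$ points, $h=n/2$, and slack $s$.*

*Proof* By trying each coordinate as the vertical one, we need only detect nonvertical hyperplanes. Let $U\ge2$ bound the absolute values of the coordinates. If $f$ points lie on no such hyperplane, then every nonvertical hyperplane has an absolute residual of at least $U^{-O(1)}$ at one of them. This follows from Cramer's rule applied to the minimax linear program. Scale the vertical coordinates so that this lower bound is at least $n$.

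Let $k=\lceil33s^2/n\rceil$ and $H=h-fk$. For small $c$ we have $mk\le n/2$, $H-s\ge n/4$ and $sf\le h/2$. Add a new first coordinate, and place $k$ copies of each input point in the hyperplane where that coordinate is 1. On the vertical axis place $H$ points with heights alternating between $1$ and $-1$. Pad to $n$ points with axis points at heights $3n,6n,\dots$.

If $f$ input points lie on a nonvertical hyperplane, extend it through the origin. Its mean cost is at most $H/h$, so every quantile approximation satisfies

$$\Delta_\beta(P,h-s)\le(h-s)H/h\le h-s-fk+k/2.\tag{3}$$

Now suppose that there are no such $f$ points, and that some $\beta$ satisfies the first inequality of (3). Its $h-s$ smallest absolute residuals are less than $n$. They therefore include at most $(f-1)k$ copies, and so come from $H'\ge h-s-(f-1)k\ge H-s$ axis points. None of these is a padding point, since a padding point is more than $2n$ away from every other axis point.

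The heights of these $H'$ points sum to at most $s+1\le2s$ in absolute value. Hence

$$\Delta_\beta(P,h-s)\ge H'-4s^2/H'\ge h-s-fk+k-16s^2/n .$$

This contradicts (3), because $k>32s^2/n$. Testing the first inequality of (3) thus decides the instance. □

In particular, for $d\ge3$, lowering the exponent in Theorem 1(i) would solve this problem in $O(m^{d-1-\Omega(1)})$ time for every fixed $f$.

### 3.2 An Unconditional Lower Bound

Our second bound counts the input points that an algorithm inspects.

**Theorem 3** *Let $n$ be even and large, $h=n/2$, and $1\le s\le n/60$. Any algorithm that computes a quantile approximation of LTS with slack $s$, with probability at least $2/3$, reads $\Omega(\min(n,(n/s)^3))$ points in the worst case.*

*Proof* Increasing $s$ makes the problem easier, so we may assume that $s^3\ge400h^2$. Let $\theta=s/h\le1/30$.

Place two clusters of $h$ points on the vertical axis, centered at heights $0$ and $3n$. A fair coin decides which cluster is *good*. The $j$th point of a cluster has offset either $0$ or $(-1)^j$ from its center. The offsets are independent, and each is $0$ with probability $\theta+30\theta^2$ in the good cluster and $\theta$ in the other.

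By Chebyshev's inequality, both fractions of zeros are within $\theta^2$ of their expectations with probability at least $1-3h^2/s^3\ge0.99$. Assume that this happens. The good cluster then gives $\overline\Delta(P,h)\le1-\theta-29\theta^2$.

The offsets of any $h-s$ points of the other cluster sum to at most $4s$ in absolute value. Their variance is therefore at least

$$1-\frac{\theta+\theta^2}{1-\theta}-\frac{16\theta^2}{(1-\theta)^2}\ge1-\theta-20\theta^2 .$$

A set that meets both clusters has variance greater than 1. The intercept of a quantile approximation thus identifies the good cluster, and the algorithm guesses the coin with probability at least $0.65$.

The two possible distributions of one input point have Kullback–Leibler divergence at most $(30\theta^2)^2/(\theta(1-2\theta))=O(\theta^3)$. By the chain rule and Pinsker's inequality, the algorithm must read $\Omega(\theta^{-3})$ points, even if it chooses them adaptively. □

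## 4 Sublinear Quantile Approximation

We now show that the number of points in Theorem 3 also suffices, up to a logarithmic factor. For LTA, quantile approximation means (1) with absolute residuals in place of squared ones.

**Theorem 4** *Let $h\ge\gamma n$, $1/n\le\varepsilon_q<h/n$, and $N=\min(n,\varepsilon_q^{-3})$. Given random access to the points, an $\varepsilon_q$-quantile approximation can be computed with probability at least $0.99$ in time $\widetilde O(N^{d-1})$ for LTS and $\widetilde O(N^{d+1})$ for LTA. The hidden factors are polylogarithmic in $N$. For fixed $\varepsilon_q$, both problems can also be solved deterministically in $O(n)$ time.*

The proof uses two lemmas. The first shows that, with a free intercept, further trimming always lowers the optimal mean cost by a definite factor.

**Lemma 8** *For both LTS and LTA, and for $1\le s<h$,*

$$\overline\Delta(P,h-s)\le\Big(1-\frac{s^2}{16h^2}\Big)\overline\Delta(P,h).$$

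*Proof* We may assume that the optimal mean cost is positive and scale it to 1. Let $e_1,\dots,e_h$ be the inlier residuals. By monotonicity, it suffices to remove at most $s$ of them and shift the intercept.

For LTS, let $X$ index the $s$ residuals of largest absolute value. If one of them is less than $1/2$ in absolute value, removing $X$ leaves a mean cost below $1/4$. Otherwise split $X$ by sign into $X_+$ and $X_-$. Removing a set $Y$ and recentering leaves a total cost of $h-|Y|-G(Y)$, where

$$G(Y)=\sum_{j\in Y}(e_j^2-1)+\frac{(\sum_{j\in Y}e_j)^2}{h-|Y|}.$$

Since $\sum_{j\in X}(e_j^2-1)\ge0$, we have

$$G(X_+)+G(X_-)\ge\frac{(\sum_{j\in X}|e_j|)^2}{2h}\ge\frac{s^2}{8h}.$$

One of the two sets therefore gives the required decrease.

For LTA, let $A=\sum_j(1-|e_j|)_+$. The sum of the $k$ smallest values of $|e_j|-1$ is convex in $k$, vanishes at $0$ and $h$, and has minimum $-A$. At $k=h-s$ it is thus at most $-A\min(k,s)/h$. Trimming alone lowers the mean by at least $As/h^2$, which suffices if $A\ge s/16$.

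Otherwise fewer than $s/8$ residuals lie in $(-1/2,1/2)$. Let $n_+$ and $n_-$ count those above and below this interval. By symmetry assume that $n_+\ge n_-$, so that $n_+\ge7s/16$. Remove $\min(s,n_-)$ of the lower points and raise the intercept by $1/2$. The total cost minus the number of remaining points is at most

$$A+\frac s{16}-\frac12\min(s,n_+)\le-\frac{3s}{32},$$

which again suffices. □

For a probability measure $\nu$ on $\mathbb R^d$ and a hyperplane $\beta$, let $q_\nu$ be the quantile function of the loss, that is, of the squared or absolute residual. Define

$$M_\beta(\nu,\varphi)=\frac1\varphi\int_0^\varphi q_\nu(x)\,dx .$$

For the uniform measure on $P$ and $\varphi=h/n$, this is $\overline\Delta_\beta(P,h)$. Call $\nu$ and $\nu'$ *$\eta$-close* if $|\sqrt{\nu(B)}-\sqrt{\nu'(B)}|\le\eta$ for every closed slab $B$.

We use the relative deviation bound of Vapnik and Chervonenkis (see [3, Theorem 5.1]). For a class of constant VC-dimension, the empirical measure $\nu'$ of $O(\eta^{-2}\log(1/\eta))$ independent samples from $\nu$ satisfies

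$$|\nu(B)-\nu'(B)|\le\eta\sqrt{\max(\nu(B),\nu'(B))}$$

for all $B$ in the class, with probability at least $0.999$. Such a sample is therefore $\eta$-close to $\nu$.

**Lemma 9** *If $\nu$ and $\nu'$ are $\eta$-close and $0<4\eta\le\varepsilon<\varphi\le1$, then for every $\beta$,*

$$M_\beta(\nu',\varphi-\varepsilon)\le\Big(1+\frac{2\eta^2}{\varepsilon(\varphi-\varepsilon)}\Big)M_\beta(\nu,\varphi).$$

*Proof* The two measures of a slab differ by at most $2\eta$, so $q_{\nu'}(x)\le q_\nu(x+\varepsilon/2)$. This settles the case $M_\beta(\nu,\varphi)=0$. Otherwise scale this mean to 1. We may assume that $q_{\nu'}(\varphi-\varepsilon)>1$, since otherwise the claim is trivial.

Let $B_x$ be the slab on which the loss is at most $x$, and put

$$A=\int_0^\varphi(q_\nu-1)_+=\int_0^\varphi(1-q_\nu)_+=\int_0^1\nu(B_x)\,dx .$$

Closeness gives $\nu'(B_x)\ge\nu(B_x)-2\eta\sqrt{\nu(B_x)}$. By Jensen's inequality,

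$$\int_0^{\varphi-\varepsilon}(1-q_{\nu'})_+=\int_0^1\nu'(B_x)\,dx\ge A-2\eta\sqrt A .$$

Since $(q_\nu-1)_+$ is nondecreasing,

$$\int_0^{\varphi-\varepsilon}(q_{\nu'}-1)_+\le\int_0^{\varphi-\varepsilon/2}(q_\nu-1)_+\le(1-\varepsilon/2)A .$$

Subtracting gives $\int_0^{\varphi-\varepsilon}(q_{\nu'}-1)\le2\eta\sqrt A-\varepsilon A/2\le2\eta^2/\varepsilon$. □

*Proof of Theorem 4* As the base algorithm for LTS we use Theorem 1(i). For LTA we solve the problem exactly in $O(n^{d+1})$ time. To do so, evaluate every vertex of the arrangement, in coefficient space, of the zero-residual hyperplanes and the coordinate hyperplanes. This is correct because the cost of any fixed subset is nonnegative and linear on each cell.

Let $s=\min(\lfloor\varepsilon_qn\rfloor,\lfloor h/2\rfloor)$. It suffices to achieve slack $s$, and $s=\Omega(\varepsilon_qn)$. If $N=n$ or $s<2$, run the base algorithm on $P$.

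Otherwise put $\varepsilon=s/(8n)$, $\varphi=(h-\lfloor s/2\rfloor)/n$, and $\eta^2=c\varepsilon^3$ for a small constant $c$. Draw a sample $R$ of size $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$, large enough to be $\eta$-close to $P$ with probability $0.999$. Run the base algorithm on $R$ with $\lfloor(\varphi-\varepsilon)|R|\rfloor$ inliers, and let $\beta$ be its output. As $|R|\ge2/\varepsilon$,

$$M_\beta(R,\varphi-2\varepsilon)\le\min_{\beta'}M_{\beta'}(R,\varphi-\varepsilon).$$

We have $\varphi-3\varepsilon\ge(h-s)/n\ge\gamma/2$. Applying Lemma 9 once in each direction, and then Lemma 8, gives

$$\overline\Delta_\beta(P,h-s)\le M_\beta(P,\varphi-3\varepsilon)\le\Big(1+\frac{4c\varepsilon^2}\gamma\Big)^2\Big(1-\frac{s^2}{144n^2}\Big)\overline\Delta(P,h).$$

For small $c$, the product of the factors is at most 1. The time is that of the base algorithm on $\widetilde O(N)$ points.

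For fixed $\varepsilon_q$, one can find deterministically, in $O(n)$ time, a subset $R$ of constant size that approximates the measure of every slab within $\eta^2$ [5]. Such a subset is $\eta$-close to $P$. We solve the problem on $R$ by exhaustive search, and the same analysis applies. □

## 5 Conclusions

For fixed $d$ and $h=\Omega(n)$, the optimal LTS mean cost can be matched in $\widetilde O(n^{d-1})$ time at the price of one inlier. In the plane, for $h=n/2$ and $1/n\le\varepsilon_q\le1/60$, the randomized complexity of quantile approximation is $\min(n,\varepsilon_q^{-3})$ up to logarithmic factors.

These results do not compute the exact estimator for a prescribed $h$, and they rely on the free intercept. The logarithmic factors in Theorem 1 are large, and we make no claim about practical performance.

Two questions remain. For $d\ge3$ and $\varepsilon_q\gg n^{-1/2}$, our algorithm works with about $\min(n,\varepsilon_q^{-3})$ points, while our reduction encodes only $\Theta(\varepsilon_q^{-2})$. Which exponent is correct? And does Theorem 1(i) hold for LTA?
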